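# Optimal Certified Unlearning of Node Features over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a biased feature from a graph model changes all $m$ training samples at once, which makes the removal hard to certify. Kose, Mateos and Shen state that, for Gaussian features, one Newton step leaves a gradient residual that stays bounded as $m$ grows. We show that this statement fails: under its assumptions, the residual can be of order $m/\ln^{11/2}m$. We then obtain a stronger conclusion under weaker assumptions. A single Newton step, assisted by $O(n)$ sampled nodes, leaves a residual of $O(m/n^{3/2})$ for every graph, every bounded feature matrix, every labeling and every set of removed features. The bound is dimension-free, and it reaches $O(m^{-1/2}\ln^3 m)$ at asymptotically the same cost as the original update. More generally, suppose that an update uses $T$ full gradient and Hessian evaluations and reads $n$ individual nodes. We prove that the optimal residual is $\Theta\big(m\sqrt n\,(\nu/n)^{2^T}\big)$ for every fixed $T$, where $\nu$ is the norm of the weights on the removed features. The lower bound holds for all adaptive randomized updates with this access to the data.

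## 1 Introduction

Certified unlearning updates a trained model so that it becomes statistically indistinguishable from a model retrained without certain data [2]. The usual tool is one Newton step. Its quality is measured by the *gradient residual*, the norm of the gradient of the post-removal objective at the updated weights. The residual determines how much noise the certificate requires. When one of $m$ samples is deleted, it is $O(1/m)$ [2].

Fairness applications lead to much larger requests, because a feature that encodes a sensitive attribute has to be deleted from every node. The feature removal bound of Warnecke et al. [4] grows with the number of affected samples. The main theorem of Kose, Mateos and Shen [1, Theorem 2] was designed to remove this growth, and asserts an $O(1)$ residual for Gaussian features. In this paper we determine what residual is achievable at the cost of a Newton step. Our contributions are as follows (Section 5 discusses limitations):

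**C1)** We give two counterexamples to [1, Theorem 2] that use the logistic loss and satisfy all of its assumptions (Theorem 1);

**C2)** We give an update that evaluates one full gradient and Hessian and has residual $O(m/n^{3/2})$ when assisted by $2n$ sampled nodes. It needs no distributional assumption. It attains the order claimed in [1] at $n=m^{2/3}$, and its residual *vanishes* when $n\gg m^{2/3}$ (Theorem 2); and

**C3)** We extend the update to $T$ full evaluations, and prove a lower bound that matches it in $m$, $n$ and $\nu$ for every fixed $T$ (Theorem 3).

## 2 Preliminaries and Problem Statement

A graph dataset $\mathcal D$ consists of an adjacency matrix $\mathbf A\in\mathbb R_+^{N\times N}$, features $\mathbf X\in\mathbb R^{N\times F}$ with rows $\mathbf x_i^\top$, and labels $y_i\in\{0,1\}$ for the training nodes $i=1,\dots,m$. A request zeroes $k$ columns of $\mathbf X$ and produces the dataset $\tilde{\mathcal D}$. The columns may be chosen using the data, for instance by their correlation with a sensitive attribute as in [1]. Norms are Euclidean for vectors and spectral for matrices.

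**Certified Unlearning.** Let $W$ be the model released by an unlearning mechanism, and let $W'$ be the model released by the learning algorithm on $\tilde{\mathcal D}$. The removal is $(\epsilon,\delta)$-certified [2] if every measurable set $\mathcal T$ satisfies

$$
\mathbb P(W\in\mathcal T)\le e^\epsilon\,\mathbb P(W'\in\mathcal T)+\delta,\qquad \mathbb P(W'\in\mathcal T)\le e^\epsilon\,\mathbb P(W\in\mathcal T)+\delta. \tag{1}
$$

**Problem Statement.** We study the following question.

> *When features are removed from all nodes, how small can the gradient residual be made with one Newton step, or with any fixed number of them?*

## 3 Related Work

**Graph and Feature Unlearning.** Guo et al. [2] introduced Newton-based certified removal. Chien et al. [3] extended it to linear graph models, and Warnecke et al. [4] extended it to features and labels. The closest work is [1], whose setting we keep. For the deletion of samples, several Newton steps are analyzed in [6, 7], and Doikov and Koloskova [8] give a globally convergent second-order method. Their gains from a small deleted fraction are unavailable when every sample changes. Van Waerebeke et al. [9] anchor variance reduction at the pre-trained model, as our first step does.

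**Subsampling and Newton Steps.** Fitting a subsample and then taking one full Newton step is a known device [10]. Its parameter error is of order $1/n$. This corresponds to a residual of order $m/n$, which is bounded only when $n$ is proportional to $m$. Surrogate likelihoods [11] and variance-reduced Newton methods [12] likewise gain a factor of about $n^{-1/2}$ per full gradient.

Using a second-order Taylor expansion as a control variate is also known. It appears in stochastic optimization [13, 14] and in the second-order surrogate likelihood of Duan et al. [15], which is the closest precedent for our update. Reusing a Hessian for a second solve is classical [16]. We claim none of these devices. Our contribution is an explicit, dimension-free, worst-case guarantee for their combination in feature unlearning, and a proof that it is optimal.

**Lower Bounds.** Arjevani, Shamir and Shiff [17] show that deterministic second-order methods need order $\log\log(1/\epsilon)$ queries to reach accuracy $\epsilon$. The finite-sum lower bounds of [18, 19] count queries to individual components. Jin et al. [20] study algorithms that trade full-batch queries against sample queries. Theorem 3 treats these two resources jointly for second-order information and identifies the exact exponents. It holds for linear models, even though the pre-trained weights are given for free.

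## 4 Unlearning Node Features

**Learning Environment.** Let $\mathbf P$ be the matrix $\mathbf A+\mathbf I$ with its rows normalized to sum to one. A simple graph convolution (SGC) uses the representations $\mathbf Z=\mathbf P^L\mathbf X$, with rows $\mathbf z_i^\top$. Writing $\ell_i(t):=\ell(t,y_i)$, the pre-trained model $\mathbf w^\star$ minimizes

$$
\mathcal L(\mathbf w;\mathcal D)=\sum_{i=1}^m\Big(\ell_i(\mathbf z_i^\top\mathbf w)+\frac\lambda2\|\mathbf w\|^2\Big),\qquad\lambda>0 .
$$

We make three assumptions:

- **(A1)** $\ell(\cdot,y)$ is convex and $|\ell'|\le c_1$.
- **(A2)** $\ell''$ is $\gamma_2$-Lipschitz.
- **(A3)** $\|\mathbf x_i\|\le1$ for all nodes.

Since $\mathbf P$ is row-stochastic, (A3) gives $\|\mathbf z_i\|\le1$. Hence the gradient bound $c$ assumed in [1] holds with $c=c_1$. Moreover, $\gamma_1:=\sup\ell''$ is at most $\sqrt{2c_1\gamma_2}$, because $\ell''(t)^2/\gamma_2\le\int_{\mathbb R}\ell''\le2c_1$ for every $t$. In place of (A3), [1] assumes:

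- **(G)** The $\mathbf x_i\sim\mathrm{Normal}(\mathbf 0,\boldsymbol\Sigma)$ are i.i.d., all diagonal entries of $\boldsymbol\Sigma$ equal $\sigma^2$, and (A3) holds with high probability.

Split $\mathbf z_i=(\mathbf p_i,\mathbf q_i)$ and $\mathbf w^\star=(\mathbf u^\star,\mathbf v^\star)$ into retained and removed coordinates. Define

$$
f(\mathbf u):=\frac1m\sum_{i=1}^m\ell_i(\mathbf p_i^\top\mathbf u)+\frac\lambda2\|\mathbf u\|^2,\qquad \hat{\mathbf u}:=\arg\min f,\qquad \mathrm{Res}(\mathbf w):=\|\nabla\mathcal L(\mathbf w;\tilde{\mathcal D})\| .
$$

The retrained model is $\hat{\mathbf w}=(\hat{\mathbf u},\mathbf 0)$. We have $\mathrm{Res}((\mathbf u,\mathbf 0))=m\|\nabla f(\mathbf u)\|$, and strong convexity gives

$$
\mathrm{Res}(\mathbf w)\ge\lambda m\|\mathbf w-\hat{\mathbf w}\|. \tag{2}
$$

We measure the size of a request by $\nu:=\|\mathbf v^\star\|$ and $\omega:=\max_{i\le m}|\mathbf q_i^\top\mathbf v^\star|$. These satisfy $\omega\le\nu\le c_1/\lambda$.

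### 4.1 The Plain Newton Update

The update of [1] is one Newton step on $\mathcal L(\cdot;\tilde{\mathcal D})$ from $\mathbf w^\star$. In our notation it is

$$
\mathbf w_{\rm N}=\big(\mathbf u^\star-\nabla^2f(\mathbf u^\star)^{-1}\nabla f(\mathbf u^\star),\ \mathbf 0\big).
$$

Theorem 2 of [1] asserts that under (A1), (A2) and (G), with high probability,

$$
\mathrm{Res}(\mathbf w_{\rm N})\le\frac{\gamma_2}{m}\left[\frac{2c\sqrt F+c_1\sqrt{(F-k)m}}{\lambda\sqrt F}\right]^2 . \tag{3}
$$

The right side is bounded in $m$. Our first result, proved in Appendix A, shows that the left side need not be.

**Theorem 1.** *Take the logistic loss, $F=2$, $k=1$, any fixed $\lambda>0$, and $\sigma^2=1/(6\ln N)$. Consider either of the following datasets.*

*(a) The graph is a star whose $m$ leaves are the training nodes, $L=1$, and $\boldsymbol\Sigma=\sigma^2\mathbf I$. The labels are fixed in advance, and $\lceil3m/4\rceil$ of them equal $1$.*

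*(b) The graph has $N=m$ nodes and no edges, the two features have correlation $1/2$, and $y_i=\mathbb I\{x_{i1}>0\}$.*

*Then (G) holds. As $m\to\infty$, the ratio $\mathrm{Res}(\mathbf w_{\rm N})/(m\sigma^{11})$ converges in distribution to an almost surely positive limit. In particular, (3) fails with probability tending to one.*

The proof in [1] uses the optimality condition in the form $\sum_i\ell_i'(\mathbf z_i^\top\mathbf w^\star)\mathbf z_i=-\lambda\mathbf w^\star$, whereas the right side is $-\lambda m\mathbf w^\star$. It also treats a sum with feature-dependent coefficients and overlapping neighborhoods as a sum of independent Gaussians. What does hold is $\mathrm{Res}(\mathbf w_{\rm N})\le\gamma_2\gamma_1^2\omega^2m/(2\lambda^2)$, by (8) and (9) in Appendix B.

### 4.2 A Newton Update with Vanishing Residual

We use sampled nodes twice: to choose where the Newton step is taken, and to estimate the error that the step leaves. Let $\mathcal S_0,\dots,\mathcal S_T$ be independent batches, each of $n$ training nodes drawn uniformly with replacement. The case $T=1$ is the single-step update.

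**Step 1 (expansion point).** Define

$$
f_0(\mathbf u):=\frac1n\sum_{i\in\mathcal S_0}\Big[\ell_i(\mathbf p_i^\top\mathbf u)-\ell_i'(\mathbf z_i^\top\mathbf w^\star)\,\mathbf p_i^\top\mathbf u\Big]+\frac\lambda2\|\mathbf u-\mathbf u^\star\|^2 .
$$

Starting from $\mathbf u^\star$, take $K=\big\lceil \ln n/(2\ln(1+\lambda/\gamma_1))\big\rceil$ gradient steps on $f_0$ with step size $1/(\lambda+\gamma_1)$. Call the result $\mathbf u_0$.

**Step 2 (corrected Newton step).** For $t=1,\dots,T$, let $\mathbf a$ be the projection of $\mathbf u_{t-1}$ onto $\{\|\mathbf u\|\le c_1/\lambda\}$. Compute $\mathbf H=\nabla^2f(\mathbf a)$ and $\mathbf h=-\mathbf H^{-1}\nabla f(\mathbf a)$, and set

$$
\begin{aligned}
\mathbf r_i(\mathbf h)&:=\big[\ell_i'(\mathbf p_i^\top(\mathbf a+\mathbf h))-\ell_i'(\mathbf p_i^\top\mathbf a)-\ell_i''(\mathbf p_i^\top\mathbf a)\,\mathbf p_i^\top\mathbf h\big]\mathbf p_i,\\
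\mathbf u_t&:=\mathbf a+\mathbf h-\mathbf H^{-1}\,\frac1n\sum_{i\in\mathcal S_t}\mathbf r_i(\mathbf h).
\end{aligned} \tag{4}
$$

The output is $\tilde{\mathbf w}=(\mathbf u_T,\mathbf 0)$.

The update costs $T$ Newton steps, plus $O((K+T)nF+TF^2)$ operations if the factorization of $\mathbf H$ is reused. Its guarantee is proved in Appendix B.

**Theorem 2.** *Assume (A1)–(A3), and fix any graph, features, labels and request. For $T\ge1$ and $\beta\in(0,1)$, let*

$$
B:=\min\Big\{2c_1,\ \gamma_1\Big(1+\frac{\gamma_1}{\lambda}\Big)\omega\Big\},\qquad\kappa:=\frac{\gamma_2B}{\lambda^2},\qquad\eta:=\frac{2+\sqrt{2\ln((T+1)/\beta)}}{\sqrt n}.
$$

*If $(1+\kappa)\eta\le1/3$, then with probability at least $1-\beta$ over the batches,*

$$
\mathrm{Res}(\tilde{\mathbf w})\le\frac{m\lambda^2}{\gamma_2(1+\kappa)\eta}\Big[\kappa(1+\kappa)\eta^2\Big]^{2^T}. \tag{5}
$$

*For a single Newton step, this reads*

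$$
\mathrm{Res}(\tilde{\mathbf w})\le\frac{(1+\kappa)\gamma_2B^2}{\lambda^2}\Big(2+\sqrt{2\ln(2/\beta)}\Big)^3\,\frac{m}{n^{3/2}} . \tag{6}
$$

Fix the loss, $\lambda$ and $\beta$. With $n=\lceil m^{2/3}\rceil$, the bound (6) is $O(1)$, which is the order claimed in (3). With $n=\lceil m/\ln^2m\rceil$, it is $O(m^{-1/2}\ln^3m)$. In both cases the extra work is a vanishing fraction of the cost of one Newton step.

The constants are moderate. Take the logistic loss with $c_1=1$ and $\gamma_1=\gamma_2=1/4$. Take $\lambda=10$, $m=18000$, $F=13$ and $k=5$, the values in the Credit Defaulter experiment of [1]. With $n=1800$ and $\beta=10^{-4}$ we get $K=2$. Using only $\omega\le c_1/\lambda$, the right side of (6) is below $1.1\times10^{-4}$, while that of (3) is about $1.6\times10^{-3}$.

We turn the residual bound into a certificate by output perturbation, as in [5]. The mechanism keeps the noiseless $\mathbf w^\star$ internally.

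**Corollary 1.** *Suppose that the condition of Theorem 2 holds with $B=2c_1$, and let $\epsilon'$ be the corresponding right side of (5). Let $\epsilon,\delta\in(0,1)$. Suppose that the learner and the unlearning mechanism each add fresh $\mathrm{Normal}(\mathbf 0,s^2\mathbf I)$ noise to their output, where $s=\epsilon'\sqrt{2\ln(2/\delta)}/(\lambda m\epsilon)$. Then the removal is $(\epsilon,\delta+\beta)$-certified.*

**Proof.** The bound (5) increases with $B$. By (2), the event $\mathcal E=\{\|\tilde{\mathbf w}-\hat{\mathbf w}\|\le\epsilon'/(\lambda m)\}$ therefore has probability at least $1-\beta$. Two Gaussians with covariance $s^2\mathbf I$ and means at distance at most $\Delta$ satisfy (1) if $s>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ [21, Theorem A.1]. So (1) holds conditionally on any batches in $\mathcal E$. Integrating over $\mathcal E$ loses at most $\beta$ on the left side of each inequality. ∎

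**Remark 1 (Generalized PageRank Models and Tabular Data).** The proof uses the graph only through $\|\mathbf z_i\|\le1$. Theorem 2 therefore holds unchanged for tabular data and for $\mathbf Z=\frac1{L+1}[\mathbf X,\mathbf P\mathbf X,\dots,\mathbf P^L\mathbf X]$.

**Remark 2 (Dependence on the Request).** Optimality of $\mathbf w^\star$ gives $\nu\le c_1\max_i\|\mathbf q_i\|/\lambda$. If all entries of $\mathbf X$ are at most $C/\sqrt F$ in magnitude, then $\omega\le c_1C^2k/(\lambda F)$. In that case (6) carries a factor $(k/F)^2$, whereas (3) is largest when nothing is removed.

**Remark 3 (Structural Unlearning).** Suppose that any number of edges is deleted, changing $\mathbf z_i$ to $\tilde{\mathbf z}_i$. Put $\mathbf p_i=\tilde{\mathbf z}_i$ and $\mathbf u^\star=\mathbf w^\star$. Replace $\ell_i'(\mathbf z_i^\top\mathbf w^\star)\mathbf p_i$ by $\ell_i'(\mathbf z_i^\top\mathbf w^\star)\mathbf z_i$ in $f_0$ and in the proof of Lemma 2. The same argument then gives Theorem 2 with $B=2c_1$, and hence Corollary 1. This supplies a certified update for batched edge removal, which [1] performs without a guarantee.

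### 4.3 Optimality

Fix a radius $R\ge\max\{1,c_1/\lambda\}$, so that the ball of radius $R$ contains all trained and retrained models. A **$(T,n)$-update** is any randomized procedure that is given $\ell,\lambda,m$, the request and $\mathbf w^\star$, and accesses the data as follows:

- It makes at most $T$ *passes*. A pass chooses $\mathbf w$ with $\|\mathbf w\|\le R$. It returns the exact value, gradient and Hessian at $\mathbf w$ of both $\mathcal L(\cdot;\mathcal D)$ and $\mathcal L(\cdot;\tilde{\mathcal D})$.
- It makes at most $n$ *reads*. A read chooses a training node $i$ and returns $(\mathbf z_i,y_i)$.

Passes and reads may be adaptive and interleaved, and computation is unrestricted. The update of [1] is a $(1,0)$-update, and ours is a $(T,(T+1)n)$-update. The next result is proved in Appendix C.

**Theorem 3.** *For all $c_1,\gamma_2,\lambda>0$, every $R$ as above and every $T\ge1$, there are a loss satisfying (A1)–(A2) and a constant $c_*>0$ with the following property. Let $k\ge1$, $F-k\ge T+2$, $1\le n\le c_*m$ and $0<\nu\le c_*$. For every $(T,n)$-update, there is a dataset satisfying (A3) and $\|\mathbf v^\star\|=\nu$ on which the output $\mathbf w$ obeys*

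$$
\mathrm{Res}(\mathbf w)\ge c_*\,m\sqrt n\,\Big(\frac\nu n\Big)^{2^T}
$$

*with probability at least $0.7$.*

For the matching upper bound, apply Theorem 2 with $\beta=1/3$ and batches of size $\lfloor n/(T+1)\rfloor$, and note that $\kappa=O(\nu)$. Thus, in the range of Theorem 3 and for $n$ above a constant, the smallest residual that a $(T,n)$-update can guarantee with probability $2/3$ is

$$
\Theta\Big(m\sqrt n\,(\nu/n)^{2^T}\Big).
$$

The constants do not depend on $m,n,\nu,F,k$ or the graph. The table summarizes the situation for fixed $\nu$.

| Update | Passes | Reads | Residual |
|---|---|---|---|
| Plain Newton step [1] | $1$ | $0$ | $\Theta(m)$ in the worst case |
| Any update without reads | fixed $T$ | $0$ | $\Omega(m)$ in the worst case |
| Subsample fit, then a Newton step [10] | $1$ | $n$ | $O(m/n)$ |
| Section 4.2 | $1$ | $n$ | $O(m/n^{3/2})$, optimal |
| Section 4.2 | fixed $T$ | $n$ | $O(m/n^{2^T-1/2})$, optimal |

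In particular, order $m^{2/3}$ reads are necessary and sufficient for one pass to deliver the bounded residual claimed in [1].

## 5 Conclusions and Limitations

A plain Newton step does not keep the residual bounded when features are removed from all nodes, even if the features are Gaussian. With a sampled expansion point and a sampled correction, one step gives a vanishing residual on every graph at asymptotically the same cost. The resulting trade-off between passes and sampled nodes is optimal for every fixed number of passes.

**Limitations.** The results concern convex losses, a linear trainable layer and an exact pre-trained minimizer. Our update takes $O(\ln n)$ gradient steps on a subsample, which the update of [1] does not need. Theorem 3 is a worst-case statement about the access model of Section 4.3. Its loss is not logistic, its constant depends on $T$, and it does not cover other statistics of the data. Theorem 1 is asymptotic and does not contradict the measurements reported in [1]. We report no experiments.

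## A Proof of Theorem 1

In both cases $\|\boldsymbol\Sigma\|\le3\sigma^2/2$. The tail of a chi-squared variable with two degrees of freedom gives $\mathbb P(\|\mathbf x_i\|>1)\le e^{-1/(3\sigma^2)}=N^{-2}$. So (A3) holds for all nodes simultaneously with probability at least $1-1/N$, and we work on this event.

Write $\mathbf z_i=(p_i,q_i)=\sigma(\bar p_i,\bar q_i)$ and $\bar y_i=y_i-\frac12$. Let $\langle\cdot\rangle$ denote the average over training nodes. By the law of large numbers, $\langle\bar p^2+\bar q^2\rangle=O_P(1)$ and

$$
\big(\langle\bar y\bar p\rangle,\langle\bar y\bar q\rangle,\langle\bar p\bar q\rangle,\langle\bar p^4\rangle\big)=(\chi_1,\chi_2,\chi_3,\chi_4)+o_P(1),
$$

with the following limits.

In case (a), let the center have features $\sigma(g_1,g_2)$, where $g_1,g_2$ are independent standard Gaussians. Each $\mathbf z_i$ is the average of $\mathbf x_i$ and this vector. Conditioning on $(g_1,g_2)$ gives

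$$
\chi_1=\frac{g_1}8,\qquad\chi_2=\frac{g_2}8,\qquad\chi_3=\frac{g_1g_2}4,\qquad\chi_4=\frac{g_1^4+6g_1^2+3}{16}.
$$

In case (b), $\chi_1=1/\sqrt{2\pi}$, $\chi_2=\chi_1/2$, $\chi_3=1/2$ and $\chi_4=3$. In both cases all four limits are almost surely nonzero.

**The pre-trained model.** Let $\varsigma(t)=1/(1+e^{-t})$, so that $\ell_i'=\varsigma-y_i$. Strong convexity gives $\|\mathbf w^\star\|\le\|\nabla\mathcal L(\mathbf 0;\mathcal D)\|/(\lambda m)=O_P(\sigma)$. Since $|\varsigma(t)-\frac12|\le|t|/4$, the optimality condition yields

$$
\lambda(u^\star,v^\star)=\langle\bar y\mathbf z\rangle-\big\langle(\varsigma(\mathbf z^\top\mathbf w^\star)-\tfrac12)\mathbf z\big\rangle=\sigma(\chi_1,\chi_2)+o_P(\sigma).
$$

**The Newton step.** Because $\|\mathbf z_i\|\le1$, all arguments of $\varsigma$ below are $O_P(\sigma)$, uniformly in $i$. Optimality, the mean value theorem and $\varsigma'(0)=1/4$ give

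$$
f'(u^\star)=\big\langle[\varsigma(pu^\star)-\varsigma(pu^\star+qv^\star)]\,p\big\rangle=-\sigma^2v^\star\big(\chi_3/4+o_P(1)\big).
$$

Also $f''(u^\star)=\lambda+o_P(1)$. The step is therefore

$$
h=-\frac{f'(u^\star)}{f''(u^\star)}=\sigma^3\Big(\frac{\chi_2\chi_3}{4\lambda^2}+o_P(1)\Big).
$$

**The residual.** By Taylor's theorem, $f'(u^\star+h)=\frac12f'''(u)h^2$ for some $u$ between $u^\star$ and $u^\star+h$. This point satisfies $u=\sigma(\chi_1/\lambda+o_P(1))$. Since $\varsigma''(t)=-\frac t8(1+O(t^2))$,

$$
f'''(u)=\langle p^3\varsigma''(pu)\rangle=-\sigma^5\Big(\frac{\chi_1\chi_4}{8\lambda}+o_P(1)\Big).
$$

Combining the last two displays,

$$
\frac{\mathrm{Res}(\mathbf w_{\rm N})}{m\sigma^{11}}=\frac{|\chi_1|\chi_2^2\chi_3^2\chi_4}{256\lambda^5}+o_P(1).
$$

Finally, $m\sigma^{11}\to\infty$, while the right side of (3) stays bounded. ∎

## B Proof of Theorem 2

**Goal:** We show that Step 1 lands within $O(\eta)$ of $\hat{\mathbf u}$. We then show that each round of Step 2 squares the error and multiplies it by a further $O(\eta)$. We use three lemmas.

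**Lemma 1.** *Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ be fixed vectors of norm at most $G$, and let $\mathcal S$ be a batch. With probability at least $1-\beta/(T+1)$,*

$$
\Big\|\frac1n\sum_{i\in\mathcal S}\boldsymbol\xi_i-\frac1m\sum_{i=1}^m\boldsymbol\xi_i\Big\|\le G\big(\eta-n^{-1/2}\big).
$$

**Proof of Lemma 1:** The left side has second moment at most $G^2/n$, so its mean is at most $G/\sqrt n$. Changing one draw changes it by at most $2G/n$. By McDiarmid's inequality, it exceeds its mean by more than $Gx/\sqrt n$ with probability at most $e^{-x^2/2}$. Take $x=\sqrt{2\ln((T+1)/\beta)}$. ∎

**Lemma 2.** *With probability at least $1-\beta/(T+1)$, we have $\|\mathbf u_0-\hat{\mathbf u}\|\le B\eta/\lambda$.*

**Proof of Lemma 2:** On the retained coordinates, the optimality condition for $\mathbf w^\star$ reads

$$
\frac1m\sum_{i=1}^m\ell_i'(\mathbf z_i^\top\mathbf w^\star)\mathbf p_i+\lambda\mathbf u^\star=\mathbf 0 . \tag{7}
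$$

Subtract (7) from $\nabla f(\mathbf u^\star)$. Since $\ell_i'$ is $\gamma_1$-Lipschitz and $f$ is $\lambda$-strongly convex,

$$
\|\nabla f(\mathbf u^\star)\|\le\gamma_1\omega,\qquad\|\hat{\mathbf u}-\mathbf u^\star\|\le\gamma_1\omega/\lambda . \tag{8}
$$

Hence $|\mathbf p_i^\top\hat{\mathbf u}-\mathbf z_i^\top\mathbf w^\star|\le(1+\gamma_1/\lambda)\omega$. Together with $|\ell'|\le c_1$, this shows that the vectors

$$
\boldsymbol\xi_i:=\ell_i'(\mathbf p_i^\top\hat{\mathbf u})\mathbf p_i-\ell_i'(\mathbf z_i^\top\mathbf w^\star)\mathbf p_i
$$

have norm at most $B$. Subtracting (7) from $\nabla f(\hat{\mathbf u})=\mathbf 0$ gives $\lambda(\hat{\mathbf u}-\mathbf u^\star)=-\frac1m\sum_i\boldsymbol\xi_i$. Therefore

$$
\nabla f_0(\hat{\mathbf u})=\frac1n\sum_{i\in\mathcal S_0}\boldsymbol\xi_i-\frac1m\sum_{i=1}^m\boldsymbol\xi_i .
$$

Let $\bar{\mathbf u}$ minimize $f_0$. Lemma 1 and strong convexity give $\|\bar{\mathbf u}-\hat{\mathbf u}\|\le B(\eta-n^{-1/2})/\lambda$ with the stated probability.

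Next, $\|\nabla f_0(\mathbf u^\star)\|\le\min\{2c_1,\gamma_1\omega\}\le B$, so $\|\mathbf u^\star-\bar{\mathbf u}\|\le B/\lambda$. The Hessian of $f_0$ lies between $\lambda\mathbf I$ and $(\lambda+\gamma_1)\mathbf I$. Each gradient step therefore multiplies the distance to $\bar{\mathbf u}$ by at most $(1+\lambda/\gamma_1)^{-1}$. By the choice of $K$, we get $\|\mathbf u_0-\bar{\mathbf u}\|\le Bn^{-1/2}/\lambda$. The triangle inequality completes the proof. ∎

**Lemma 3.** *Let $d_t:=\gamma_2\|\mathbf u_t-\hat{\mathbf u}\|/\lambda$. Condition on $\mathcal S_0,\dots,\mathcal S_{t-1}$, and suppose that $d_{t-1}\le1/3$. With probability at least $1-\beta/(T+1)$,*

$$
d_t\le\frac{\gamma_2}{\lambda^2}\|\nabla f(\mathbf u_t)\|\le d_{t-1}^2(\eta+d_{t-1}).
$$

**Proof of Lemma 3:** The first inequality follows from strong convexity. For the second, let $\bar{\mathbf r}:=\frac1m\sum_i\mathbf r_i$, and let $D\mathbf r_i$ be the Jacobian of $\mathbf r_i$. By (A2) and $\|\mathbf p_i\|\le1$, every vector $\mathbf e$ satisfies

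$$
\nabla f(\mathbf a+\mathbf e)=\nabla f(\mathbf a)+\mathbf H\mathbf e+\bar{\mathbf r}(\mathbf e),\qquad\|\mathbf r_i(\mathbf e)\|\le\frac{\gamma_2}2\|\mathbf e\|^2,\qquad\|D\mathbf r_i(\mathbf e)\|\le\gamma_2\|\mathbf e\|. \tag{9}
$$

Since $\|\hat{\mathbf u}\|\le c_1/\lambda$, the projection does not increase the distance to $\hat{\mathbf u}$. Taking $\mathbf e=\hat{\mathbf u}-\mathbf a$ in (9) gives $\mathbf h=(\hat{\mathbf u}-\mathbf a)+\mathbf H^{-1}\bar{\mathbf r}(\hat{\mathbf u}-\mathbf a)$. As $\|\mathbf H^{-1}\|\le1/\lambda$,

$$
\alpha:=\gamma_2\|\mathbf h\|/\lambda\le d_{t-1}+\tfrac12d_{t-1}^2\le\tfrac76d_{t-1}.
$$

Let $\hat{\mathbf r}:=\frac1n\sum_{i\in\mathcal S_t}\mathbf r_i(\mathbf h)$ and $\mathbf h':=-\mathbf H^{-1}\hat{\mathbf r}$. Then $\mathbf u_t=\mathbf a+\mathbf h+\mathbf h'$ by (4), and $\gamma_2\|\mathbf h'\|/\lambda\le\alpha^2/2$. Using (9) again,

$$
\nabla f(\mathbf u_t)=\big[\bar{\mathbf r}(\mathbf h)-\hat{\mathbf r}\big]+\big[\bar{\mathbf r}(\mathbf h+\mathbf h')-\bar{\mathbf r}(\mathbf h)\big].
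$$

The vectors $\mathbf a$ and $\mathbf h$ do not depend on $\mathcal S_t$. So Lemma 1 bounds the norm of the first bracket by $\eta\gamma_2\|\mathbf h\|^2/2$ with the stated probability. Integrating the Jacobian bound along the segment from $\mathbf h$ to $\mathbf h+\mathbf h'$ bounds the norm of the second by $\gamma_2(\|\mathbf h\|+\|\mathbf h'\|/2)\|\mathbf h'\|$. Thus

$$
\frac{\gamma_2}{\lambda^2}\|\nabla f(\mathbf u_t)\|\le\frac{\alpha^2}2\Big(\eta+\alpha+\frac{\alpha^2}4\Big).
$$

Since $\alpha\le\frac76d_{t-1}\le\frac7{18}$, we have $\alpha^2/2\le0.69\,d_{t-1}^2$ and $\alpha+\alpha^2/4\le1.29\,d_{t-1}$. The claim follows because $0.69\cdot1.29<1$. ∎

**Proof of Theorem 2.** Put $\bar\eta:=(1+\kappa)\eta\le1/3$. Lemma 2 gives $d_0\le\kappa\eta\le1/3$. Whenever $d_{t-1}\le\kappa\eta$, Lemma 3 gives

$$
d_t\le\frac{\gamma_2}{\lambda^2}\|\nabla f(\mathbf u_t)\|\le\bar\eta\,d_{t-1}^2\le\kappa\eta .
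$$

By induction and a union bound, these inequalities hold for all $t\le T$ with probability at least $1-\beta$. They imply $\bar\eta d_t\le(\bar\eta d_{t-1})^2$, and hence

$$
\frac{\gamma_2}{\lambda^2}\|\nabla f(\mathbf u_T)\|\le\bar\eta^{-1}(\bar\eta d_{T-1})^2\le\bar\eta^{-1}(\bar\eta\kappa\eta)^{2^T}.
$$

Multiplying by $m\lambda^2/\gamma_2$ gives (5). Setting $T=1$ gives (6). ∎

## C Proof of Theorem 3

**Goal:** We construct datasets that share the same $\mathbf w^\star$ and whose objectives differ by a cubic polynomial with coefficients of order $n^{-1/2}$. Reads cannot detect these coefficients (Lemma 5). After each pass, some direction in the coefficient space is still unobserved and still moves the retrained model (Lemma 6).

We use the edgeless graph, so $\mathbf Z=\mathbf X$. Padding with zero columns reduces the theorem to $k=1$ and $F-k=d:=T+2$. Write $\mathbf w=(\mathbf u,v)\in\mathbb R^d\times\mathbb R$. All constants below depend only on $c_1,\gamma_2,\lambda,R,T$, and $c_*\le1$ is chosen small enough in terms of them.

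**The loss.** Let $\tau:=\min\{c_1/4,\gamma_2,\lambda/20\}$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\max\{0,2-|t-1|\}$, and put

$$
\ell(t,y):=\tau\big[\psi(t)+(\tfrac12-y)t\big].
$$

Then $|\ell'|\le4\tau$ and $0\le\ell''\le2\tau$, and $\ell''$ is $\tau$-Lipschitz. So (A1) and (A2) hold. On $[-1,1]$ we have $\psi(t)=t^2/2+t^3/6$.

**Lemma 4.** *There are an integer $n_b$, a number $\rho>0$ and a quadratic form $Q$ with the following property. Let $\pi$ be a polynomial on $\mathbb R^{d+1}$ of degree at most three, with $\pi(\mathbf 0)=0$ and coefficients at most $\rho$ in magnitude. Then there is a block of $n_b$ labeled points of norm at most one whose total loss equals $Q(\mathbf w)+\pi(\mathbf w)$ for all $\|\mathbf w\|\le R$.*

**Proof of Lemma 4:** Let $\|\mathbf a\|=1/R$ and $t=\mathbf a^\top\mathbf w$. Three points $\alpha_1\mathbf a,\alpha_2\mathbf a,\alpha_3\mathbf a$ with $|\alpha_j|<1$ and label $0$ have total loss

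$$
\tau\Big[\frac t2\sum_j\alpha_j+\frac{t^2}2\sum_j\alpha_j^2+\frac{t^3}6\sum_j\alpha_j^3\Big].
$$

At $(\alpha_1,\alpha_2,\alpha_3)=(-\frac12,0,\frac12)$ this equals $\tau t^2/4$. There, the Jacobian determinant of the three power sums is a nonzero multiple of a Vandermonde determinant with distinct nodes. By the inverse function theorem, three such points realize $\tau t^2/4+e_1t+e_2t^2+e_3t^3$ for all sufficiently small $(e_1,e_2,e_3)$.

By polarization, the $j$-th powers of linear forms span the homogeneous polynomials of degree $j$. So we can choose finitely many vectors $\mathbf a_l$ of norm $1/R$ for which the linear map

$$
(e_{lj})\mapsto\sum_l\sum_{j=1}^3e_{lj}(\mathbf a_l^\top\mathbf w)^j
$$

is onto the polynomials of degree at most three that vanish at $\mathbf 0$. A surjective linear map between finite-dimensional spaces is open. Using three points for each $\mathbf a_l$ proves the lemma, with $Q(\mathbf w)=\frac\tau4\sum_l(\mathbf a_l^\top\mathbf w)^2$. ∎

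**The datasets.** Let $\phi_1,\dots,\phi_J$ list the $d$ polynomials $u_l(\nu-v)$ and all monomials of degree three in $\mathbf u$. Each $\phi_j$ vanishes at $\mathbf 0$, has coefficients at most one in magnitude, and has zero gradient at $\mathbf w^\circ:=(\mathbf 0,\nu)$.

Let $M$ be the largest even integer with $n_bJ(M+1)\le m$, and let $\mu:=(M+1)/m$. Since $1\le n\le c_*m$, a small $c_*$ ensures $\mu\ge1/(2n_bJ)$ and $n\le M/60$. Put

$$
\mathbf g:=-\nabla Q(\mathbf w^\circ)-\frac{\lambda}{\mu J}\mathbf w^\circ .
$$

Its norm is $O(\nu)$, so a small $c_*$ also ensures $\|\mathbf g\|\le\rho/2$. For each $j$ and each $\xi\in[-1,1]$, use Lemma 4 to fix a block with total loss $Q(\mathbf w)+\mathbf g^\top\mathbf w+\frac\rho2\xi\phi_j(\mathbf w)$. We say that it has *type* $j$ and *value* $\xi$.

Let $\Theta:=\{\boldsymbol\theta\in\mathbb R^J:\|\boldsymbol\theta\|\le1/(40\sqrt n)\}$. For $\boldsymbol\theta\in\Theta$, write $(M+1)\theta_j=2s_j+\xi_j$ with $s_j\in\mathbb Z$ and $\xi_j\in[-1,1)$. Then $|s_j|\le M|\theta_j|+\frac12\le M/2$. For each type $j$, the dataset has $M+1$ fixed block positions. They are filled, in uniformly random order, by:

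- $M/2+s_j$ blocks of value $1$;
- $M/2-s_j$ blocks of value $-1$;
- one *exceptional* block of value $\xi_j$.

The remaining nodes have zero features and label $0$. For every order and all $\|\mathbf w\|\le R$,

$$
\frac1m\mathcal L(\mathbf w;\mathcal D)=G_{\boldsymbol\theta}(\mathbf w):=\mu J\big[Q(\mathbf w)+\mathbf g^\top\mathbf w\big]+\frac\lambda2\|\mathbf w\|^2+\frac{\mu\rho}2\sum_{j=1}^J\theta_j\phi_j(\mathbf w). \tag{10}
$$

On the same ball, $\frac1m\mathcal L(\mathbf w;\tilde{\mathcal D})=G_{\boldsymbol\theta}(\mathbf u,0)+\frac\lambda2v^2$. Thus the answer to a pass is an affine function of $\boldsymbol\theta$.

By the choice of $\mathbf g$, we have $\nabla G_{\boldsymbol\theta}(\mathbf w^\circ)=\mathbf 0$. Hence $\mathbf w^\star=\mathbf w^\circ$ for all $\boldsymbol\theta\in\Theta$, and the removed weight is $\nu$. The retrained model satisfies $\|\hat{\mathbf u}\|\le4\tau/\lambda\le1/5$. It is therefore the unique zero of $\nabla_{\mathbf u}G_{\boldsymbol\theta}(\cdot,0)$ in the ball, and it depends only on $\boldsymbol\theta$. The eigenvalues of $\mathbf H:=\nabla^2f(\hat{\mathbf u})$ lie in $[\lambda,1.1\lambda]$, so

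$$
\|\lambda\mathbf H^{-1}-\mathbf I\|\le1/10 . \tag{11}
$$

**Removing the reads.** The answer to a read is determined by the value of the block that contains the node. Define an *ideal experiment* as follows. Passes are answered using (10). Each newly visited block of type $j$ receives a value drawn without replacement from an urn for that type, which initially holds $M/2$ copies of each of $\pm1$. These urns do not depend on $\boldsymbol\theta$. We extend the update arbitrarily, within its query limits, to answer sequences that no dataset produces.

**Lemma 5.** *For each $\boldsymbol\theta\in\Theta$, the outputs in the real and ideal experiments are within total variation distance $1/10$.*

**Proof of Lemma 5:** Consider an intermediate experiment in which urn $j$ holds $M/2+s_j$ copies of $1$ and $M/2-s_j$ copies of $-1$. In the real experiment, a newly visited block is exceptional with conditional probability at most $1/(M+1-n)\le2/M$. Until that happens, the values can be coupled with draws from the intermediate urns. So the real and intermediate experiments are within distance $2n/M$.

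Now compare the intermediate and ideal experiments after a common history with $i<n\le M/4$ draws from urn $j$. Let $p$ and $p'$ be their respective probabilities of drawing $1$ next from this urn. Then $p'\in[\frac13,\frac23]$ and $|p-p'|=|s_j|/(M-i)\le4|s_j|/(3M)$. The Kullback–Leibler divergence of this draw is at most

$$
\frac{(p-p')^2}{p'(1-p')}\le\frac{8s_j^2}{M^2}.
$$

Passes are answered identically in both experiments. By the chain rule and Pinsker's inequality, the distance between the two is at most

$$
\frac{2\sqrt n\max_j|s_j|}M\le2\sqrt n\,\|\boldsymbol\theta\|+\frac{\sqrt n}M .
$$

The total distance is at most $1/20+3n/M\le1/10$. ∎

**The passes.** In the ideal experiment, draw $\boldsymbol\theta\sim\mathrm{Normal}(\mathbf 0,\varrho^2\mathbf I)$ with $\varrho:=1/(40\sqrt{10Jn})$. Answer passes using (10) even when $\boldsymbol\theta\notin\Theta$. Markov's inequality for $\|\boldsymbol\theta\|^2$ gives $\mathbb P(\boldsymbol\theta\notin\Theta)\le1/10$.

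Fix the coins of the update and the orders of the urns, so that the update becomes deterministic. We may assume that it makes exactly $T$ passes. Let $\mathbf u_1,\dots,\mathbf u_T$ be the retained parts of its query points, and let $\mathbf u_{T+1}$ be the retained part of its output. Then $\mathbf u_{t+1}$ is a function of the first $t$ answers. For $t\ge1$ put $E_t:=\mathrm{span}(\mathbf u_1,\dots,\mathbf u_t)$. On the event $\boldsymbol\theta\in\Theta$, define

$$
D_t:=\mathrm{dist}(\hat{\mathbf u},E_t),\qquad V_t:=D_t^2\quad(t\ge1),\qquad V_0:=\nu .
$$

**Lemma 6.** *There is a constant $C$ such that, for $0\le t\le T$ and all $V,\Delta>0$,*

$$
\mathbb P\big(\boldsymbol\theta\in\Theta,\ V_t\ge V,\ D_{t+1}<\Delta\big)\le C\sqrt n\,\Delta/V .
$$

**Proof of Lemma 6:** Condition on the first $t$ answers, which fixes $\mathbf u_1,\dots,\mathbf u_{t+1}$. Since $d=T+2$, there is a unit vector $\mathbf b\perp E_{t+1}$. It satisfies $D_{t+1}\ge|\mathbf b^\top\hat{\mathbf u}|$. For $t\ge1$, let $\boldsymbol\Pi$ be the orthogonal projector onto $E_t^\perp$. Define

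$$
\varphi(\mathbf u,v):=\begin{cases}(\mathbf b^\top\mathbf u)(\nu-v),&t=0,\\(\mathbf b^\top\mathbf u)\,\|\boldsymbol\Pi\mathbf u\|^2,&t\ge1.\end{cases}
$$

Then $\varphi=\sum_je_j\phi_j$ for a vector $\mathbf e$ with $0<\|\mathbf e\|\le C_d$, where $C_d$ depends only on $d$.

*The direction $\mathbf e$ is unobserved.* For $t\ge1$, the polynomial $\varphi$ is a sum of products of three linear forms that vanish when $\mathbf u\in E_t$. So its value, gradient and Hessian vanish whenever $\mathbf u\in E_t$. Hence $\mathbf e$ lies in the common kernel of the linear parts of the first $t$ answers. For $t=0$ this holds vacuously.

When an isotropic Gaussian is observed through adaptively chosen affine maps, its component in their common kernel remains centered and isotropic with the same variance, and the other component is determined. This follows by induction on the number of maps, because orthogonal components are independent. Conditionally, we may therefore write $\boldsymbol\theta=\boldsymbol\theta^\perp+s\mathbf e$, where $\boldsymbol\theta^\perp\perp\mathbf e$ and $s\sim\mathrm{Normal}(0,\varrho^2/\|\mathbf e\|^2)$ is independent of $\boldsymbol\theta^\perp$. The density of $s$ is at most $C_d/\varrho$.

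*The direction $\mathbf e$ moves the retrained model.* Fix $\boldsymbol\theta^\perp$. The set $I$ of values of $s$ with $\boldsymbol\theta\in\Theta$ is an interval. On $I$, the implicit function theorem and (10) give

$$
\frac{d\hat{\mathbf u}}{ds}=-\frac{\mu\rho}2\mathbf H^{-1}\mathbf h,\qquad\mathbf h:=\nabla_{\mathbf u}\varphi(\hat{\mathbf u},0).
$$

For $t=0$ we have $\mathbf h=\nu\mathbf b$. For $t\ge1$ we have $\mathbf h=D_t^2\mathbf b+2(\mathbf b^\top\hat{\mathbf u})\boldsymbol\Pi\hat{\mathbf u}$, where $\boldsymbol\Pi\mathbf b=\mathbf b$ and $|\mathbf b^\top\hat{\mathbf u}|\le\|\boldsymbol\Pi\hat{\mathbf u}\|=D_t$. In both cases, $\mathbf b^\top\mathbf h\ge V_t$ and $\|\mathbf h\|\le3V_t$. By (11),

$$
\lambda\,\mathbf b^\top\mathbf H^{-1}\mathbf h\ge V_t-\tfrac3{10}V_t\ge\tfrac12V_t,\qquad\text{so}\qquad\frac d{ds}\,\mathbf b^\top\hat{\mathbf u}\le-\frac{\mu\rho}{4\lambda}V_t\le0 .
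$$

Consequently, $\{s\in I:|\mathbf b^\top\hat{\mathbf u}|<\Delta\}$ is an interval over which $\mathbf b^\top\hat{\mathbf u}$ decreases by at most $2\Delta$. Its subset on which $V_t\ge V$ has Lebesgue measure at most $8\lambda\Delta/(\mu\rho V)$. Multiplying by the density bound $C_d/\varrho=O(\sqrt n)$ and averaging over the conditioning proves the lemma. ∎

**Proof of Theorem 3.** Let $\zeta:=1/(10C(T+1)\sqrt n)$. Define $\Delta_1:=\zeta\nu$ and $\Delta_{t+1}:=\zeta\Delta_t^2$, so that

$$
\Delta_{T+1}=\zeta^{2^{T+1}-1}\nu^{2^T}=\big(10C(T+1)\big)^{1-2^{T+1}}\sqrt n\,(\nu/n)^{2^T}.
$$

Apply Lemma 6 with $\Delta=\Delta_{t+1}$, taking $V=\nu$ for $t=0$ and $V=\Delta_t^2$ for $t\ge1$. Each of these $T+1$ events has probability at most $1/(10(T+1))$. If $\boldsymbol\theta\in\Theta$ and none of them occurs, then $D_t\ge\Delta_t$ for all $t\le T+1$, by induction. So with probability at least $0.8$,

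$$
\boldsymbol\theta\in\Theta\qquad\text{and}\qquad\|\mathbf u_{T+1}-\hat{\mathbf u}\|\ge D_{T+1}\ge\Delta_{T+1}.
$$

This holds for every choice of coins and urn orders. By Fubini's theorem, there is a fixed $\boldsymbol\theta\in\Theta$ for which $\|\mathbf u_{T+1}-\hat{\mathbf u}\|\ge\Delta_{T+1}$ has probability at least $0.8$ in the ideal experiment. By Lemma 5, it has probability at least $0.7$ in the real experiment. The same is then true for some fixed order of the blocks.

On that dataset, (2) gives $\mathrm{Res}(\mathbf w)\ge\lambda m\Delta_{T+1}$ with probability at least $0.7$. Decreasing $c_*$ if necessary completes the proof. ∎
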